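\documentclass[a4paper,11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[fleqn]{amsmath}
\usepackage{amsthm,amssymb,enumitem}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=0pt}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\nnn}{n\in\mathbb{N}}
\newcommand{\HS}{\mathsf{H}}
\newcommand{\KS}{\mathsf{K}}
\newcommand{\ZS}{\mathsf{Z}}
\newcommand{\CS}{\mathsf{C}}
\newcommand{\DS}{\mathsf{D}}
\newcommand{\iS}{\mathsf{i}}
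\newcommand{\kS}{\mathsf{k}}
\newcommand{\pS}{\mathsf{p}}
\newcommand{\sS}{\mathsf{s}}
\newcommand{\uS}{\mathsf{u}}
\newcommand{\vS}{\mathsf{v}}
\newcommand{\xS}{\mathsf{x}}
\newcommand{\yS}{\mathsf{y}}
\newcommand{\zS}{\mathsf{z}}
\newcommand{\zb}{\bar{\mathsf{z}}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\Pas}{\text{\normalfont$\PP$-a.s.}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\Argmin}{Argmin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\proj}{proj}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{A Short Proof of the Convergence of the\\
Stochastic Proximal Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short proof of a theorem of Madariaga on the almost sure
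and mean convergence of the iterates of the proximal gradient method
when both convex functions are sampled. Progress is measured by an
averaged Lipschitz envelope instead of the objective function. One
inequality and the convergence theorem for nonnegative
supermartingales then give boundedness and convergence together. The
growth condition on the subgradients, which is central to the
original proof, is used only for the convergence of the objective
values. An application to convex feasibility is included.
\end{abstract}

\section{Introduction}
\label{sec:1}

We work in a Euclidean space $\HS$ and on a complete probability
space $(\Omega,\mathcal{F},\PP)$. Our starting point is the following
composite minimization problem.

\begin{problem}
\label{prob:0}
The data are $\beta>0$, a function $f\in\Gamma_0(\HS)$, and a convex
function $g\colon\HS\to\RR$ with a $\beta$-Lipschitzian gradient. Set
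$\varphi=f+g$ and suppose that $\ZS=\Argmin\varphi$ is nonempty. The
goal is to find a point in $\ZS$.
\end{problem}

The proximal gradient method solves Problem~\ref{prob:0} by
alternating a gradient step on $g$ with a proximal step on $f$
\cite{BC17}. When $f$ and $g$ are expectations, these steps may be
available only for samples of them.

\begin{problem}
\label{prob:1}
In Problem~\ref{prob:0}, suppose that
\begin{equation}
\label{e:mean}
(\forall\xS\in\dom f)\quad f(\xS)=\EE f_k(\xS)
\qquad\text{and}\qquad
(\forall\xS\in\HS)\quad g(\xS)=\EE g_k(\xS).
\end{equation}
Here $k$ is a random variable with values in a measurable space
$(\KS,\mathcal{K})$ and, for each $\kS\in\KS$,
$f_{\kS}\in\Gamma_0(\HS)$ and $g_{\kS}\colon\HS\to\RR$ is convex with
a $\beta$-Lipschitzian gradient.
\end{problem}

\begin{algorithm}
\label{algo:1}
Given strictly positive step sizes $(\gamma_n)_{\nnn}$ and
$x_0\in L^2$, iterate
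\begin{equation}
\label{e:algo}
\begin{array}{l}
\text{for}\;n=0,1,\ldots\\
\left\lfloor
\begin{array}{l}
\text{draw $k_n$ with the law of $k$, independently of}\;
\mathcal{X}_n=\sigma(x_0,\ldots,x_n)\\
x_{n+1}=\prox_{\gamma_nf_{k_n}}
\bigl(x_n-\gamma_n\nabla g_{k_n}(x_n)\bigr).
\end{array}
\right.
\end{array}
\end{equation}
\end{algorithm}

Madariaga \cite[Theorem~3.5]{Mada26} showed that these iterates
converge to a solution with no uniform bound on the variance. Our aim
is to prove that theorem more simply. The Lipschitz continuity of the
individual gradients $\nabla g_{\kS}$ is missing from the printed
statement of \cite[Problem~1.2]{Mada26}, but it is a hypothesis of
that paper: it is used in \cite[(3.8) and (3.14)]{Mada26} and
verified in both applications. Without it the theorem is false; see
Example~\ref{ex:1}.

When the sampled subgradients are uniformly bounded, one
supermartingale inequality for the objective gap proves convergence
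\cite{Bert11}. Without such a bound, the error term in that
inequality depends on the iterate, and the existing analyses have two
stages. Bianchi and Hachem \cite{BH16} first bound the iterates and
then, under further moment conditions, compare them with the
trajectories of a differential inclusion. Asi and Duchi \cite{AD19},
whose framework includes the stochastic proximal point method, prove
a stability estimate and then a descent estimate. The proof in
\cite{Mada26} likewise derives two recursions and applies
quasi-Fej\'er theory \cite{CP15} to each. It concludes by casting
Algorithm~\ref{algo:1} as an instance of an abstract stochastic
scheme. Other recent work concerns rates for the objective values
\cite{CM26,VFA26} and the proximal point method in metric spaces
\cite{Pisc26}. We know of no other proof of
\cite[Theorem~3.5]{Mada26}.

We show that one stage suffices. Subtracting an affine minorant from
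each $f_{\kS}+g_{\kS}$ gives a nonnegative function, and we replace
the latter by its largest $1$-Lipschitzian minorant. The mean
$\theta$ of these envelopes vanishes exactly on $\ZS$ and, for every
$\zS\in\ZS$ and all large $n$,
\begin{equation}
\label{e:key}
\EE\bigl(\norm{x_{n+1}-\zS}^2\mid\mathcal{X}_n\bigr)
\leq\norm{x_n-\zS}^2-2\gamma_n\theta(x_n)+\tau\gamma_n^2\quad\Pas,
\end{equation}
where $\tau$ is a \emph{constant}. This is the inequality of the
bounded case, with $\theta$ in place of the objective gap. It
requires neither a prior bound on the iterates nor any control of
$\partial f_{\kS}$ along them.

Our contribution is the choice of $\theta$ and the resulting
inequality \eqref{e:key}; the separate ingredients are known.
Centering with a zero-mean subgradient at a solution is the device
behind the stability estimates of \cite{AD19,Bian16,BH16}. That one
such subgradient serves for all solutions is a sampled form of an
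observation of Mangasarian \cite{Mang88}; see \cite{GG23} for smooth
sums. The envelope is that of Pasch and Hausdorff
\cite[Chapter~12]{BC17}, and averaged Moreau envelopes were used to
study the stochastic proximal point method in \cite{PN18}. The
passage from \eqref{e:key} to convergence is the classical argument
of \cite{Bert11,CP15,RS71}, which we write out in full.

Section~\ref{sec:2} fixes the notation, Section~\ref{sec:3} contains
the proof, and Section~\ref{sec:4} applies it to a feasibility
problem with sampled constraints.

\section{Notation}
\label{sec:2}

We follow \cite{BC17}. Thus $\Gamma_0(\HS)$ is the set of proper
lower semicontinuous convex functions on $\HS$, and $\iota_{\CS}$,
$d_{\CS}$, $\proj_{\CS}$ are the indicator function, distance
function, and projector of a nonempty closed convex set $\CS$. For
$h\in\Gamma_0(\HS)$, ${}^0\partial h(\xS)$ is the subgradient of
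least norm at $\xS\in\dom\partial h$. The operator $\prox_h$ is
nonexpansive and characterized by
\begin{equation}
\label{e:prox}
\pS=\prox_h\xS\quad\Leftrightarrow\quad\xS-\pS\in\partial h(\pS).
\end{equation}
The set $\dom\partial h$ is dense in $\dom h$
\cite[Theorem~23.4]{Rock70}. Moreover, $h$ is determined by its
values on the relative interior of its domain
\cite[Corollary~7.3.4]{Rock70}, so that, for
$h_1,h_2\in\Gamma_0(\HS)$,
\begin{equation}
\label{e:unique}
\bigl[\,h_1=h_2\;\text{on}\;\dom h_1\quad\text{and}\quad
\dom h_2\subset\overline{\dom h_1}\,\bigr]
\quad\Rightarrow\quad h_1=h_2.
\end{equation}

Deterministic points and indices ($\xS$, $\kS$) are set in sans-serif
type and random ones ($x$, $k$) in italics. We write $L^p$ for
$L^p(\Omega,\mathcal{F},\PP;\HS)$. As is implicit in \cite{Mada26},
$f_{\kS}(\xS)$ and $g_{\kS}(\xS)$ are jointly measurable in
$(\kS,\xS)$, and the selections that are integrated are measurable.
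We may take $\mathcal{K}$ to be complete for the law of $k$. The
infima and proximal points formed below are then measurable in $\kS$
\cite[Corollary~14.34 and Theorem~14.37]{RW98} and continuous in
$\xS$, hence jointly measurable.

\section{Convergence analysis}
\label{sec:3}

The two assumptions are those of \cite{Mada26}.

\begin{assumption}
\label{as:1}
For some $\zb\in\ZS$ and some selection
$\sS_{\kS}\in\partial f_{\kS}(\zb)$, $\kS\in\KS$, the vectors
$\vS_{\kS}=\sS_{\kS}+\nabla g_{\kS}(\zb)$ satisfy $\EE\vS_k=0$ and
$\EE\norm{\vS_k}^2<+\infty$.
\end{assumption}

\begin{assumption}
\label{as:2}
For each $\kS\in\KS$, $\dom\partial f_{\kS}=\dom\partial f$, and some
increasing function
$\psi\colon\left[0,+\infty\right[\to\left[0,+\infty\right[$ satisfies
\begin{equation}
\label{e:growth}
(\forall\xS\in\dom\partial f)\quad
\EE\norm{{}^0\partial f_k(\xS)+\nabla g_k(\xS)}^2
\leq\psi(\norm{\xS}).
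\end{equation}
\end{assumption}

Set $\tau=2\EE(1+\norm{\vS_k})^2<+\infty$ and
$\varphi_{\kS}=f_{\kS}+g_{\kS}$. For $\xS\in\HS$, define
\begin{equation}
\label{e:def}
\begin{cases}
h_{\kS}(\xS)=\varphi_{\kS}(\xS)-\varphi_{\kS}(\zb)
-\scal{\xS-\zb}{\vS_{\kS}};\\
e_{\kS}(\xS)=\inf_{\yS\in\HS}
\bigl(h_{\kS}(\yS)+\norm{\xS-\yS}\bigr);\\
\theta(\xS)=\EE e_k(\xS).
\end{cases}
\end{equation}
These functions are nonnegative because
$\vS_{\kS}\in\partial\varphi_{\kS}(\zb)$. Each $e_{\kS}$ is
$1$-Lipschitzian and vanishes at $\zb$, so $\theta$ is finite and
$1$-Lipschitzian. The first lemma identifies the zeros of $\theta$,
and the second estimates one step of the algorithm.

\begin{lemma}
\label{l:1}
Under Assumptions~\ref{as:1} and \ref{as:2}, for every $\zS\in\HS$,
\begin{equation}
\zS\in\ZS\quad\Leftrightarrow\quad h_k(\zS)=0\;\;\Pas
\quad\Leftrightarrow\quad\theta(\zS)=0.
\end{equation}
\end{lemma}
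\begin{proof}
By Fatou's lemma, $\EE h_k\in\Gamma_0(\HS)$. This function equals
$\varphi-\varphi(\zb)$ on $\dom f$, by \eqref{e:mean} and
$\EE\vS_k=0$. Its domain lies in $\overline{\dom f}$, since
$\dom h_{\kS}\subset\overline{\dom\partial f_{\kS}}
=\overline{\dom\partial f}$ for every $\kS$. Thus \eqref{e:unique}
gives
\begin{equation}
\label{e:gap}
(\forall\xS\in\HS)\quad\EE h_k(\xS)=\varphi(\xS)-\varphi(\zb).
\end{equation}
As $h_{\kS}\geq0$, the first equivalence follows. The second holds
because $e_{\kS}$ and $h_{\kS}$ have the same zeros. Indeed,
$0\leq e_{\kS}\leq h_{\kS}$ and, if $e_{\kS}(\zS)=0$, there are
points $\yS_j\to\zS$ with $h_{\kS}(\yS_j)\to0$, so that
$h_{\kS}(\zS)=0$ by lower semicontinuity.
\end{proof}

\begin{lemma}
\label{l:2}
Under Assumptions~\ref{as:1} and \ref{as:2}, let $\xS\in\HS$,
$\zS\in\ZS$, and $0<\gamma\leq1/(2\beta)$. Then
\begin{equation}
\label{e:step}
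\EE\bigl\|\prox_{\gamma f_k}\bigl(\xS-\gamma\nabla g_k(\xS)\bigr)
-\zS\bigr\|^2
\leq\norm{\xS-\zS}^2-2\gamma\theta(\xS)+\tau\gamma^2.
\end{equation}
\end{lemma}
\begin{proof}
By Lemma~\ref{l:1}, $h_{\kS}(\zS)=0$ for almost every $\kS$. Fix such
a $\kS$ and set
$\pS=\prox_{\gamma f_{\kS}}(\xS-\gamma\nabla g_{\kS}(\xS))$. From
\eqref{e:prox}, and from convexity and the descent lemma for
$g_{\kS}$, we get
\begin{align*}
f_{\kS}(\pS)-f_{\kS}(\zS)
&\leq\scal{\pS-\zS}{\gamma^{-1}(\xS-\pS)-\nabla g_{\kS}(\xS)},\\
g_{\kS}(\pS)-g_{\kS}(\zS)
&\leq\scal{\pS-\zS}{\nabla g_{\kS}(\xS)}
+\tfrac{\beta}{2}\norm{\pS-\xS}^2.
\end{align*}
Add these and multiply by $2\gamma$. Since $\gamma\beta\leq1/2$ and
$2\scal{\pS-\zS}{\xS-\pS}
=\norm{\xS-\zS}^2-\norm{\pS-\zS}^2-\norm{\pS-\xS}^2$, we obtain the
usual proximal gradient inequality (cf.\ \cite[Lemma~2.3]{BT09})
\begin{equation}
\label{e:three}
\norm{\pS-\zS}^2\leq\norm{\xS-\zS}^2
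-2\gamma\bigl(\varphi_{\kS}(\pS)-\varphi_{\kS}(\zS)\bigr)
-\tfrac12\norm{\pS-\xS}^2.
\end{equation}
Next, $h_{\kS}(\zS)=0$ and
$h_{\kS}(\pS)\geq e_{\kS}(\xS)-\norm{\pS-\xS}$ give
\begin{align*}
\varphi_{\kS}(\pS)-\varphi_{\kS}(\zS)
&=h_{\kS}(\pS)+\scal{\pS-\zS}{\vS_{\kS}}\\
&\geq e_{\kS}(\xS)+\scal{\xS-\zS}{\vS_{\kS}}
-(1+\norm{\vS_{\kS}})\norm{\pS-\xS}.
\end{align*}
Insert this in \eqref{e:three} and use $2at-t^2/2\leq2a^2$ with
$a=\gamma(1+\norm{\vS_{\kS}})$ and $t=\norm{\pS-\xS}$:
\[
\norm{\pS-\zS}^2\leq\norm{\xS-\zS}^2-2\gamma e_{\kS}(\xS)
-2\gamma\scal{\xS-\zS}{\vS_{\kS}}+2\gamma^2(1+\norm{\vS_{\kS}})^2.
\]
Since $\EE\vS_k=0$, integrating over $\kS$ yields \eqref{e:step}.
\end{proof}

We can now prove \cite[Theorem~3.5]{Mada26}. The items are numbered
as in that paper, and two of them are stronger here. There,
\ref{t:ii} concerns only the lower limit, and \ref{t:v} is stated
only for $p=1$ and $\psi=\xi(1+|\cdot|^2)$ with $\xi>0$.

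\begin{theorem}
\label{t:1}
Consider Problem~\ref{prob:1} under Assumptions~\ref{as:1} and
\ref{as:2}, and run Algorithm~\ref{algo:1} with
$\sum_{\nnn}\gamma_n=+\infty$ and $\sum_{\nnn}\gamma_n^2<+\infty$.
Then:
\begin{enumerate}
\item\label{t:i}
$\sup_{\nnn}\norm{x_n}<+\infty\;\Pas$ and
$\sup_{\nnn}\EE\norm{x_n}^2<+\infty$.
\item\label{t:ii}
$\varphi(x_n)\to\min\varphi(\HS)\;\Pas$
\item\label{t:iii}
There is a $\ZS$-valued $x\in L^2$ such that $x_n\to x\;\Pas$
\item\label{t:iv}
$\nabla g(x_n)\to\nabla g(\zb)\;\Pas$
\item\label{t:v}
$x_n\to x$ in $L^p$ for every $p\in\left[1,2\right[$.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $m$ such that $\gamma_n\leq1/(2\beta)$ for $n\geq m$. The
first $m$ steps preserve square integrability: since
$\zb=\prox_{\gamma_nf_{k_n}}(\zb+\gamma_n\sS_{k_n})$,
nonexpansiveness gives
$\norm{x_{n+1}-\zb}\leq(1+\beta\gamma_n)\norm{x_n-\zb}
+\gamma_n\norm{\vS_{k_n}}$. Thus $x_0,\ldots,x_m$ lie in $L^2$.

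Let $\zS\in\ZS$. As $k_n$ has the law of $k$ and is independent of
$\mathcal{X}_n$, Lemma~\ref{l:2} and Tonelli's theorem give
\eqref{e:key} for $n\geq m$. In other words,
\begin{equation}
\label{e:S}
S_n=\norm{x_n-\zS}^2+2\sum_{j=m}^{n-1}\gamma_j\theta(x_j)
+\tau\sum_{j\geq n}\gamma_j^2\qquad(n\geq m)
\end{equation}
is a nonnegative supermartingale. Hence
$\EE S_n\leq\EE S_m<+\infty$ and, by Doob's theorem, $S_n$ has a
finite limit $\Pas$ In \eqref{e:S}, the second term is increasing and
at most $S_n$, and the third tends to $0$. Therefore
\begin{equation}
\label{e:conv}
\sum_{\nnn}\gamma_n\theta(x_n)<+\infty
\quad\text{and}\quad
(\norm{x_n-\zS})_{\nnn}\;\text{converges}\quad\Pas
\end{equation}

\ref{t:i}: Use \eqref{e:conv} and the bound
$\EE\norm{x_n-\zS}^2\leq\EE S_m$ for $n\geq m$.

\ref{t:iii}: Let $\ZS_0$ be a countable dense subset of $\ZS$. Almost
every $\omega$ satisfies \eqref{e:conv} for all $\zS\in\ZS_0$; fix
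such an $\omega$. Then $(x_n(\omega))_{\nnn}$ is bounded, and
$\varliminf\theta(x_n(\omega))=0$ because
$\sum_{\nnn}\gamma_n=+\infty$. Since $\theta$ is continuous, some
cluster point $\yS$ satisfies $\theta(\yS)=0$, so $\yS\in\ZS$ by
Lemma~\ref{l:1}. For every $\zS\in\ZS_0$, the limit of
$\norm{x_n(\omega)-\zS}$ must be $\norm{\yS-\zS}$, whence
$\varlimsup\norm{x_n(\omega)-\yS}\leq2\norm{\yS-\zS}$. Letting
$\zS\to\yS$ in $\ZS_0$ gives $x_n(\omega)\to\yS$. The almost sure
limit $x$ is in $L^2$ by \ref{t:i} and Fatou's lemma.

\ref{t:ii}: Let $\yS\in\dom\partial f$ and $\zS\in\ZS$. The
subgradient inequality gives
$\varphi_{\kS}(\yS)-\varphi_{\kS}(\zS)\leq
\norm{{}^0\partial f_{\kS}(\yS)+\nabla g_{\kS}(\yS)}\,
\norm{\yS-\zS}$. Integrating and using \eqref{e:growth}, we get
\[
0\leq\varphi(\yS)-\min\varphi(\HS)
\leq\sqrt{\psi(\norm{\yS})}\,\norm{\yS-\zS}.
\]
For $n\geq1$, \eqref{e:prox} shows that
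$x_n\in\dom\partial f_{k_{n-1}}=\dom\partial f$. Take
$\yS=x_n(\omega)$ and $\zS=x(\omega)$, and apply \ref{t:i} and
\ref{t:iii}.

\ref{t:iv}: Set $\uS=\nabla g(\zb)$. By Fermat's rule,
$-\uS\in\partial f(\zb)$, so $\zb$ minimizes both
$f+\scal{\cdot}{\uS}$ and $g-\scal{\cdot}{\uS}$. Every minimizer of
their sum $\varphi$ therefore minimizes both. Thus $\nabla g=\uS$ on
$\ZS$, and \ref{t:iii} gives
$\nabla g(x_n)\to\nabla g(x)=\uS\;\Pas$

\ref{t:v}: By \ref{t:i} and \ref{t:iii},
$\sup_{\nnn}\EE\norm{x_n-x}^2<+\infty$. For $p<2$, the variables
$\norm{x_n-x}^p$ are thus uniformly integrable. They tend to $0$
almost surely, hence in the mean.
\end{proof}

The same proof covers functions $f_{\kS}$ with different domains and
no growth condition.

\begin{corollary}
\label{c:1}
In Theorem~\ref{t:1}, replace Assumption~\ref{as:2} by the
requirement that $f(\xS)=\EE f_k(\xS)$ for every $\xS\in\HS$. Then
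\ref{t:i}, \ref{t:iii}, \ref{t:iv}, and \ref{t:v} remain true.
\end{corollary}
\begin{proof}
Outside the proof of \ref{t:ii}, Assumption~\ref{as:2} served only to
derive \eqref{e:gap}, which now follows directly from $\EE\vS_k=0$.
\end{proof}

The next example is not part of the proof. It shows that, in
Problem~\ref{prob:1}, it would not be enough to ask that $\nabla g$
be Lipschitzian.

\begin{example}
\label{ex:1}
Let $\HS=\RR$, $\KS=\{1,2,\ldots\}$, $\PP(k=\kS)=2^{-\kS}$,
$f=f_{\kS}=0$, and
\[
g_{\kS}(\xS)=2^{\kS}\int_{-\infty}^{\xS}\proj_{[0,1]}(t-\kS+1)\,dt.
\]
Each $g_{\kS}$ is convex and differentiable, and
$g=\EE g_k=\max\{0,\cdot\}^2/2$ has a $1$-Lipschitzian derivative.
Assumptions~\ref{as:1} and \ref{as:2} hold with $\zb=0$ and
$\psi(t)=2^{t+2}$. Let $\gamma_n=1/(n+1)$ and let
$x_0,k_0,k_1,\ldots$ be independent with the law of $k$, so that
$x_0\in L^2$. The event $[x_0=k_0=\kS]$ has probability $4^{-\kS}$.
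On it, $x_1=\kS-2^{\kS}\leq-2^{\kS-1}$ and the iterates never move
again. Consequently, neither $x_1$ nor any almost sure limit of
$(x_n)_{\nnn}$ is in $L^2$, and both \ref{t:i} and \ref{t:iii} fail.
\end{example}

\section{Application to inconsistent convex feasibility problems}
\label{sec:4}

In \cite[Section~5]{Mada26}, a mean squared distance is minimized
over a constraint set, onto which the algorithm projects at every
iteration. Corollary~\ref{c:1} allows the constraints to be sampled
as well. A related result, with fourth moments and
$\gamma_{n+1}/\gamma_n\to1$, is \cite[Corollary~4.1]{BH16}.

\begin{problem}
\label{prob:2}
Let $\CS_1,\ldots,\CS_q$ be closed convex subsets of $\HS$ whose
relative interiors have a common point. Let
$(\DS_{\kS})_{\kS\in\KS}$ be nonempty closed convex subsets of $\HS$
such that $(\kS,\xS)\mapsto d_{\DS_{\kS}}(\xS)$ is measurable, and
let $k$ be a $\KS$-valued random variable with
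$\EE d_{\DS_k}^2(0)<+\infty$. The goal is to minimize
$g=\EE d_{\DS_k}^2/2$ over $\CS=\CS_1\cap\cdots\cap\CS_q$, assuming
that a solution exists.
\end{problem}

\begin{proposition}
\label{p:1}
Take $x_0\in L^2$ and step sizes as in Theorem~\ref{t:1}, and let $i$
be uniformly distributed on $\{1,\ldots,q\}$. For every $\nnn$, draw
$(i_n,k_n)$ with the law of $(i,k)$, independently of
$\sigma(x_0,\ldots,x_n)$, and set
\begin{equation}
\label{e:algo2}
x_{n+1}=\proj_{\CS_{i_n}}
\bigl((1-\gamma_n)x_n+\gamma_n\proj_{\DS_{k_n}}x_n\bigr).
\end{equation}
Then $(x_n)_{\nnn}$ converges $\Pas$ and in $L^1$ to a random
solution to Problem~\ref{prob:2}.
\end{proposition}
\begin{proof}
Set $f=\iota_{\CS}$, $f_{(\iS,\kS)}=\iota_{\CS_{\iS}}$, and
$g_{(\iS,\kS)}=d_{\DS_{\kS}}^2/2$. Then $f=\EE f_{(i,k)}$ on $\HS$.
The gradient $\nabla g_{(\iS,\kS)}(\xS)=\xS-\proj_{\DS_{\kS}}\xS$ is
$1$-Lipschitzian in $\xS$ and has norm at most
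$d_{\DS_{\kS}}(0)+\norm{\xS}$. It is thus square integrable, and
$\nabla g=\EE\nabla g_{(i,k)}$ by dominated convergence. Hence
\eqref{e:algo2} is a case of Algorithm~\ref{algo:1} with $\beta=1$.
At a solution $\zb$, Fermat's rule and the sum rule
\cite[Theorem~23.8]{Rock70} give
$-\nabla g(\zb)=\uS_1+\cdots+\uS_q$ with
$\uS_{\iS}\in\partial\iota_{\CS_{\iS}}(\zb)$. So
Assumption~\ref{as:1} holds with $\sS_{(\iS,\kS)}=q\uS_{\iS}$, and
Corollary~\ref{c:1} applies.
\end{proof}

\end{document}
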